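# A barrier beyond parity: the Maynard–Tao exponent is sharp for prime-like sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maynard–Tao sieve turns a level of distribution $\theta$ into intervals of length $\exp((2/\theta+o(1))m)$ containing $m+1$ primes. The parity obstruction leaves room for a polynomial bound. We show that the exponent $2/\theta$ is best possible for *prime-like sets*. These have the density of the primes, avoid one residue class $r_p$ modulo each prime up to the square root, and have level of distribution $\theta$.

For every $\eta>0$ and almost every choice of the classes $r_p$, we construct a prime-like set with at most $(\theta/2+\eta)\log y$ elements in each interval $[n,n+y]$ with $y_0\le y\le\log n$. For each fixed $K$ and each large $m$, a second set also satisfies the Hardy–Littlewood asymptotics, with level $\theta$, for all tuples of size at most $K$. Any $m+1$ of its elements span at least $\exp((2/\theta-\eta)m)$.

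The exponents $4$ and $2$ obtained from Bombieri–Vinogradov and Elliott–Halberstam therefore cannot be lowered by any argument that uses only these hypotheses and works for all choices of the $r_p$. No lower bound is claimed for the special choice $r_p=0$.

---

For an infinite set $\mathcal A=\{a_1<a_2<\cdots\}$ of positive integers, write
$$H_m(\mathcal A)=\liminf_{i\to\infty}(a_{i+m}-a_i).$$
For the primes this quantity is conjectured to have order $m\log m$. Maynard [1] and Tao showed that a level of distribution $\theta$ yields at least $\theta M_k/2$ primes in infinitely many translates of any admissible $k$-tuple, where $M_k$ is a variational constant. Polymath [2] proved $\log k-O(1)\le M_k\le\frac{k}{k-1}\log k$. Roeling [3] recently certified $M_k\ge\log k-0.307$ for $100\le k\le1.88\times10^9$ and deduced new bounds for $H_2,\dots,H_5$ from the Bombieri–Vinogradov theorem alone. For large $m$, that theorem gives $H_m\le e^{(4+o(1))m}$. Smaller exponents, such as Stadlmann's $3.8075$ [4], use additional arithmetic information.

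The upper bound for $M_k$ constrains one family of sieve weights. It does not say whether a different argument could extract far more from the same hypothesis. Roeling's computations at $k=49$ suggest that what is missing is arithmetic input. The parity obstruction, however, only prevents finding more than about $k/2$ primes in a $k$-tuple. Maynard [5, §6] expects $\log k$ to be the practical limit for short divisor sums, and notes that no general barrier beyond parity is known.

Here we establish such a barrier by constructing sets that satisfy the hypotheses and have no denser clusters. Counterexamples play the same role in Selberg's parity examples and in the work of Ford and Maynard on prime-producing sieves [6]. Our sets are built inside a random sieve of the kind studied by Banks, Ford and Tao [7].

## Overview of prime-like sets

A *sieve* is a sequence $\mathbf r=(r_p)$ with one residue class modulo each prime. "Almost every" refers to independent uniform choices of the $r_p$. For a finite set $\mathcal H$ of integers, call a class $a\bmod q$ *allowed* if $a+h\not\equiv r_p\pmod p$ for all $h\in\mathcal H$ and $p\mid q$. Put
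$$\mathfrak S_q(\mathcal H)=\prod_{p\mid q}\Bigl(1-\frac1p\Bigr)^{-|\mathcal H|}\prod_{p\nmid q}\Bigl(1-\frac{|\mathcal H\bmod p|}{p}\Bigr)\Bigl(1-\frac1p\Bigr)^{-|\mathcal H|}.$$

**Definition.** Let $0<\theta\le1$ and $K\ge1$. A set $\mathcal A\subset\mathbb N$ is *prime-like of level $\theta$ and order $K$* for $\mathbf r$ if the following hold.

**(P1)** If $n\in\mathcal A$ and $p\le\sqrt n$, then $n\not\equiv r_p\pmod p$.

**(P2)** For every fixed $\mathcal H$ with $1\le|\mathcal H|\le K$, every $\theta'<\theta$ and every $A>0$,
$$\sum_{q\le x^{\theta'}}\max_{a\text{ allowed}}\left|\#\{n\le x:\ n\equiv a\ (q),\ n+\mathcal H\subset\mathcal A\}-\frac{\mathfrak S_q(\mathcal H)}q\int_2^x\frac{dt}{(\log t)^{|\mathcal H|}}\right|\ll\frac{x}{(\log x)^A}.$$

When no order is mentioned, we mean $K=1$. In that case $\mathfrak S_q/q=1/\varphi(q)$. For $\mathbf r=0$, the Bombieri–Vinogradov theorem says that the primes are prime-like of level $1/2$, and the Elliott–Halberstam conjecture says that they have level $1$.

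By the Chinese remainder theorem, any finite part of a sieve is a translate of the corresponding part of the sieve $\mathbf r=0$. The Maynard–Tao argument is insensitive to such translations.

## Equidistribution forces only logarithmically large clusters

**Theorem 1.** *Let $0<\theta\le1$ and $\eta>0$. There is $y_0$ such that, for almost every sieve, some prime-like set $\mathcal A$ of level $\theta$ satisfies*
$$|\mathcal A\cap[n,n+y]|\le\Bigl(\frac\theta2+\eta\Bigr)\log y\qquad\text{whenever }y_0\le y\le\log n .$$

Maynard [8] proved that the primes have clusters of size $\gg\log y$ in intervals of length $y$, uniformly in this range. Theorem 1 shows that prime-like sets need not have clusters of any larger order. For fixed $y$ it also identifies the constant.

**Corollary 2.** *Let $H_m^*(\theta)$ be the supremum of $H_m(\mathcal A)$ over all sieves and all prime-like sets of level $\theta$. Then*
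$$\boxed{H_m^*(\theta)=\exp\Bigl(\Bigl(\frac2\theta+o(1)\Bigr)m\Bigr)\qquad(m\to\infty).}$$

Taking $\theta$ slightly above $1/2$ gives a set that satisfies the Bombieri–Vinogradov estimate for all $q\le\sqrt x$ and has $H_m\ge e^{3.99m}$ for all large $m$. Thus the bound $H_m\ll e^{3.8075m}$, which is true for the primes, does not follow from (P1) and that estimate for a general sieve.

## The obstruction survives Hardy–Littlewood asymptotics of bounded order

The parity obstruction arises because distribution in progressions does not determine the number of prime pairs. The present obstruction remains when the numbers of pairs, triples and all tuples up to a fixed size are supplied, together with their distribution in progressions.

**Theorem 3.** *Let $0<\theta\le1$, $\eta>0$ and $K\ge1$. For every $m\ge m_0(\theta,\eta,K)$ and almost every sieve, there is a prime-like set of level $\theta$ and order $K$ in which any $m+1$ elements span at least $\exp((2/\theta-\eta)m)$.*

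For $\theta=1$ and $K=2$, this set satisfies the analogues of the twin prime asymptotic and of the Elliott–Halberstam conjecture for both primes and prime pairs. It still has $H_m\ge e^{(2-\eta)m}$.

## A restricted-range inequality locates the obstruction

Both theorems come from an inequality on a finite probability space. Fix integers $D\ge2$ and $J\ge1$, and put
$$\lambda=D^{1/J},\qquad t_j=\tfrac12\lambda^{-j},\qquad\rho=1-1/\lambda .$$
The *model* with row set $S$ and depth $L$ is an array $\xi=(\xi_{ij})$, $i\in S$, $1\le j\le JL$, of independent Bernoulli variables of mean $\rho$. The entry $\xi_{ij}$ imitates the event that the integer $i$ is removed by a prime between $x^{t_j}$ and $x^{t_{j-1}}$.

The monomial $\xi^I=\prod_{(i,j)\in I}\xi_{ij}$ has *level* $\sum_{(i,j)\in I}t_j$. A function has level at most $\theta$ if every monomial in its multilinear expansion does. Let $N(\xi)$ be the number of zero rows.

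**Proposition 4 (Restricted range).** *Let $0<\theta\le1$ and $0<\eta<1$. There are $D,J,L_0$ and $c>0$ with the following property. Let $L\ge L_0$, $\ell=L\log D$ and $|S|\le\ell^{3/4}e^\ell$, and colour $S$ with at most $\ell^{1/10}$ colours. If $f$ is real, has level at most $\theta$ and is invariant under colour-preserving permutations of the rows, then*
$$\mathbb E\Bigl[|f|\,\mathbf 1\{N>(1+\eta)e^{-\gamma}\theta\ell\}\Bigr]\le e^{-c\sqrt\ell}\,\mathbb E|f| .$$

Here $\gamma$ is Euler's constant. The function $f$ may change sign. By duality, this lets us delete every crowded configuration and compensate by a uniformly small change of weight elsewhere.

The statement is modelled on the restricted-range inequalities of Mhaskar and Saff for weighted polynomials [9]. Duality arguments of this kind are familiar from $L^1$ signal recovery [10] and from limited independence [11]. The proof, given in the Supplementary Methods, makes a crowded array oscillate towards more probable arrays. The moves are trades in the sense of design theory [12]. They change only statistics of high level, so a function of low level cannot respond quickly to them.

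## Discussion

The near-equality $M_k\approx\log k$ in [2,3] reflects the strength of the hypothesis itself. Within the class of prime-like sets, no choice of weights, enlargement of support or combination of tuples can lower the exponent $2/\theta$. Because the theorems hold for almost every sieve, one may also assume any property of $\mathbf r$ that has positive probability.

The results have definite limits.

- They do not cover $\mathbf r=0$, and they give no lower bound for gaps between actual primes. Arguments that use the multiplicative structure of the integers, such as bilinear estimates or switching, lie outside their scope.
- Hypothesis (P1) says nothing about the classes $r_p$ for $p>\sqrt n$.
- The conclusions are asymptotic in $m$. They do not decide the best bound for $H_1$ obtainable from level $1/2$.
- The set in Theorem 3 depends on $m$, whereas the set in Theorem 1 works for all large $m$ at once.

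## Methods

### 1 From the inequality to equidistributed sets

Fix $\theta$ throughout.

#### 1.1 Neutral weights

Call a function $\Phi$ on the model *neutral* if $\mathbb E[\Phi f]=\mathbb Ef$ for every $f$ of level at most $\theta$. Equivalently, $\mathbb E[\Phi\mid\xi^I=1]=1$ whenever $\xi^I$ has level at most $\theta$. Convex combinations of neutral functions are neutral. So are products of neutral functions of disjoint sets of rows.

**Lemma 5 (Duality).** *Let $B$ be an event invariant under a group of row permutations. Suppose that $\mathbb E[|f|\mathbf 1_B]\le\delta\,\mathbb E|f|$ for every invariant $f$ of level at most $\theta$, where $\delta\le1/4$. Then some neutral $\Phi$ vanishes on $B$ and satisfies $|\Phi-1|\le2\delta$ off $B$.*

*Proof.* For invariant $f$ of level at most $\theta$ we have $|\mathbb E[f\mathbf 1_B]|\le2\delta\,\mathbb E[|f|\mathbf 1_{B^c}]$. The Hahn–Banach theorem gives $h$ with $|h|\le2\delta$ and $\mathbb E[f\mathbf 1_B]=\mathbb E[fh\mathbf 1_{B^c}]$ for all such $f$. After averaging over the group, $h$ is invariant, and the identity then holds for non-invariant $f$ too. Take $\Phi=\mathbf 1_{B^c}(1+h)$. ∎

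#### 1.2 Embedding the model in a random sieve

Let $x$ be a large power of $2$. Call $n\in(x/2,x]$ *sifted* if $n\not\equiv r_p\pmod p$ for all $p\le\sqrt x$. Put
$$w=\exp\bigl((\log\log x)^{3/2}\bigr),\qquad \kappa_n=\frac1{\log n}\prod_{p\le\sqrt x}\Bigl(1-\frac1p\Bigr)^{-1}.$$
The number $w$ exceeds every fixed power of $\log x$. By Mertens' theorem, $\kappa_n\to e^\gamma/2=0.890\ldots$

Let $L(x)$ be the largest $L$ with $D^{-L}\log x\ge4\log w$. Put $z_0=\sqrt x$. For $1\le j\le JL(x)$, let $z_j$ be the largest integer with $\prod_{z_j<p\le\sqrt x}(1-1/p)\le\lambda^{-j}$. Uniformly in $j$,
$$\log z_j\sim t_j\log x,\qquad z_j>w,\qquad\prod_{z_j<p\le z_{j-1}}\Bigl(1-\frac1p\Bigr)=\frac1\lambda+O\Bigl(\frac1w\Bigr).\tag{1}$$
For an integer $i$, set $\xi_{ij}=1$ if $i\equiv r_p\pmod p$ for some $p\in(z_j,z_{j-1}]$, and $\xi_{ij}=0$ otherwise. Functions on the model can now be evaluated on the sieve.

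We use three standard results.

- *The fundamental lemma* [13, Ch. 6]. Removing $b_p\le K$ classes modulo each prime $p\le z$ from $Y$ consecutive integers leaves $(1+O(e^{-u}))Y\prod_{p\le z}(1-b_p/p)+O(z^{2u})$ integers, for any $u\ge1$. The constants depend only on $K$.
- *Freedman's inequality* [14]. A martingale with increments bounded by $b$ and total conditional variance at most $v$ deviates by $t$ with probability at most $2\exp(-t^2/(2v+2bt))$.
- *McDiarmid's inequality* [15]. A function of independent variables with bounded differences $b_i$ deviates from its mean by $t$ with probability at most $2\exp(-2t^2/\sum b_i^2)$.

**Lemma 6 (Transfer).** *Let $\mathcal A$ be a random set of sifted integers, constructed from a random sieve $\mathbf r$ and independent auxiliary variables. Assume the following.*

**(T1)** *Each auxiliary variable affects membership only in a fixed interval $[n,n+O(\sqrt n)]$, and each integer lies in $O(1)$ of these intervals.*

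**(T2)** *For every fixed $\mathcal H$ with $1\le|\mathcal H|\le K$, all large $x$ and all $T=n+\mathcal H\subset(x/2,x]$,*
$$\mathbb P(T\subset\mathcal A\mid\mathbf r)=\mathbf 1\{T\text{ is sifted}\}\,\Psi_T\prod_{i\in T}\kappa_i .$$
*Here, for each value of $(r_p)_{p\le w}$, the factor $\Psi_T=O(1)$ is a neutral function of rows $i\notin T$ within distance $\log x$ of $T$.*

*Then $\mathcal A$ is almost surely prime-like of level $\theta$ and order $K$.*

*Proof.* Property (P1) is immediate. Fix $\mathcal H$ and $\theta'<\theta$. Take $q\le x^{\theta'}$, a class $a\bmod q$, and an interval $Y$ with $Y+\mathcal H\subset(x/2,x]$. Put $X=x/q\ge x^{1-\theta'}$. Let $\Sigma$ count the $n\in Y$ with $n\equiv a\pmod q$ and $n+\mathcal H\subset\mathcal A$.

Condition on the $r_p$ with $p\le w$ or $p\mid q$, and suppose that $a$ is allowed. Call the other primes up to $\sqrt x$ *free*.

*The mean.* The set $T=n+\mathcal H$ avoids the classes of all free primes with probability $\Pi=\prod_{p\text{ free}}(1-|T|/p)$. Given this event, the free $r_p$ remain independent. Each hits at most one of the $O(\log x)$ rows used by $\Psi_T$, and hits a given row with probability $1/(p-|T|)$.

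Replace these hits by independent hits of probability $1/p$, and add such independent hits for the primes $p>w$ dividing $q$. By (1), the resulting array shows that the rows used by $\Psi_T$ are within total variation $O((\log x)^3/w)$ of the model conditioned on $\xi^I=1$. Here $I$ is the set of entries hit by the fixed classes $r_p$ with $p\mid q$.

Each such prime hits at most one entry. By (1), the level of $\xi^I$ is therefore at most $(1+o(1))\log q/\log x\le\theta$. Neutrality shows that $\Psi_T$ has conditional mean $1+O(w^{-1/2})$.

It remains to sum $\Pi\prod_{i\in T}\kappa_i$ over those $n$ for which $T$ survives the primes $p\le w$, $p\nmid q$. The fundamental lemma with $z=w$ and $u=\log w$, followed by partial summation, shows that $\Sigma$ has conditional mean
$$\frac{\mathfrak S_q(\mathcal H)}q\int_Y\frac{dt}{(\log t)^{|\mathcal H|}}+O(Xw^{-1/2}).\tag{2}$$
We have used that the primes above $\sqrt x$ contribute a factor $1+O(x^{-1/2})$ to $\mathfrak S_q$.

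*Concentration over the sieve.* Reveal the free primes one at a time, and consider the Doob martingale of $\mathbb E[\Sigma\mid\mathbf r]$. In the formula (T2), erasing the hits of one free prime $p$ changes $O((X/p+1)\log x)$ terms. It changes none unless $r_p$ lies in a set of $O(X\log x)$ classes. The increments are therefore $O(X\log x/w)$, and the total conditional variance is
$$\ll\sum_{w<p\le X}\frac{X^2(\log x)^2}{p^2}+\sum_{X<p\le\sqrt x}\frac{X(\log x)^3}{p}\ll\frac{X^2(\log x)^2}{w}.$$
By Freedman's inequality, a deviation of $Xw^{-1/4}$ has probability $O(x^{-10})$.

*Concentration over the auxiliary variables.* Given $\mathbf r$, hypothesis (T1) gives bounded differences with $b_i\ll\sqrt x/q+1$ and $\sum b_i\ll X$. By McDiarmid's inequality, a further deviation of $Xw^{-1/4}$ also has probability $O(x^{-10})$.

There are at most $x^4$ triples $(q,a,Y)$. By the Borel–Cantelli lemma, almost surely and for all large $x$, every $\Sigma$ with $a$ allowed equals the main term in (2) up to $O(Xw^{-1/4})$.

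To obtain (P2) at an exponent $\theta''<\theta'$, sum this estimate over the dyadic ranges above $x^{\theta''/\theta'}$ and then over $q\le x^{\theta''}$. Smaller integers, and tuples that straddle a power of $2$, contribute $O(x^{1-\delta})$ for some $\delta>0$. Countably many choices of $\mathcal H$ and $\theta'$ suffice. ∎

By Fubini's theorem, Lemma 6 provides a prime-like set for almost every sieve.

### 2 Construction of the sets

In both constructions, $\mathcal A$ has no elements below a sufficiently large power of $2$.

#### 2.1 One set for all window lengths

*Proof of Theorem 1.* We may assume $\eta\le1/10$, and it suffices to obtain the constant $\theta/2+O(\eta)$. Take $D$ and $J$ from Proposition 4, and let $i_0$ be large.

For a given $x$, list the pairs $(L_i,k_i)$ with
$$i\ge i_0,\qquad L_i=\lceil(1+\eta)^i\rceil<L(x),\qquad k_i=D^{L_i}.$$
End the list with the pair $(L(x),\log x)$. Write $\ell_i=L_i\log D$.

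For $n\in(x/2,x]$, let $S_i$ be the set of integers in $(n,n+k_i]$ that survive all primes $p\le w$. Then $|S_i|\le\ell_i^{3/4}e^{\ell_i}$. This is clear except for the last pair, where the fundamental lemma gives
$$|S_i|\ll\frac{\log x}{\log\log x}\ll\ell_i^{1/2}e^{\ell_i}.$$

Consider the model of depth $L(x)$ on the largest $S_i$. Colour its rows by the least $i$ with the row in $S_i$. The set $S_i$ then uses $O(\log\ell_i)$ colours. Let $B_i$ be the event that $S_i$ contains more than $(1+\eta)e^{-\gamma}\theta\ell_i$ zero rows.

Let $f$ be colour-invariant of level at most $\theta$. Condition on all columns $j>JL_i$. Then condition on all rows except those of $S_i$ that vanish in these columns. What remains of $f$ is a colour-invariant function of level at most $\theta$ on a model of depth $L_i$. Proposition 4 gives
$$\mathbb E[|f|\mathbf 1_{B_i}]\le e^{-c\sqrt{\ell_i}}\,\mathbb E|f|.$$
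For large $i_0$ these constants sum to at most $\eta/2$. Lemma 5 provides a neutral $\Phi_n\in[0,1+\eta]$ that vanishes on every $B_i$. Define
$$\omega(n)=\kappa_n\Phi_n\mathbf 1\{n\text{ is sifted}\}\in[0,1].$$

For each interval $(j^2,(j+1)^2]$, draw an independent uniform $u\in[0,1)$. Put $n$ in $\mathcal A$ when $\lfloor u+\sum_{j^2<n'\le n}\omega(n')\rfloor$ exceeds its value at $n-1$. Then $\mathbb P(n\in\mathcal A\mid\mathbf r)=\omega(n)$, so Lemma 6 applies with $K=1$. On any subinterval of $(j^2,(j+1)^2]$, the number of chosen elements exceeds the sum of $\omega$ by at most $1$.

Now take an interval as in the theorem, and let $n\in(x/2,x]$ be its first element of $\mathcal A$, if there is one. Choose the least $i$ with $k_i\ge y$. For large $y_0$ we have $\ell_i\le(1+2\eta)\log y$.

Every $n'\in(n,n+y]$ with $\omega(n')>0$ is a zero row of $S_i$. This remains true if $n'>x$. Since $\Phi_n>0$, the event $B_i$ does not occur. The interval meets at most two rounding intervals, so it contains at most
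$$3+(1+\eta)^2\frac{e^\gamma}2\cdot(1+\eta)e^{-\gamma}\theta\ell_i\le\Bigl(\frac\theta2+O(\eta)\Bigr)\log y$$
elements of $\mathcal A$. ∎

#### 2.2 The exact exponent

*Proof of Corollary 2.* For the lower bound, apply Theorem 1 with $(\theta/2+\eta)\log y=m$, and let $\eta$ tend to $0$.

The upper bound is Maynard's. He proves [1, Propositions 4.2 and 4.3] that level $\theta$ gives at least $\lceil\theta M_k/2\rceil$ primes in infinitely many translates of any admissible $k$-tuple, and that $M_k\ge(1-o(1))\log k$.

His proof applies to any prime-like set. For $n\in[x,2x)$, choose an integer $r$ with $r\equiv r_p\pmod p$ for all $p\le2x$. Evaluate his weight, including its congruence condition, at $n-r$. The sum of the weights is found by counting integers in progressions, so its asymptotic is unchanged.

Primality of $n+h_i$ is used only in [1, Lemma 5.2], in two ways. It forces the divisors attached to $h_i$, which are below $x^{\theta/2}$, to equal $1$. It also supplies the count in reduced classes. Properties (P1) and (P2) give these two facts. Since admissible $k$-tuples of diameter $O(k\log k)$ exist, the bound follows. ∎

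#### 2.3 Preserving all correlations of bounded order

**Lemma 7 (Prescribed correlations).** *Fix $K$ and $\delta>0$, and let $m$ be large. Let $V$ be a finite set with numbers $\kappa_i\in[0.8,0.9]$ such that $\sum_{i\in V}\kappa_i\le(1-\delta)m$. For $T\subset V$ with $1\le|T|\le K$, let $\beta_T=\prod_{i\in T}\kappa_i+O(m^{-K-1})$. Then some random subset of $V$, always of size at most $m$, contains each such $T$ with probability $\beta_T$.*

*Proof.* Start from the product measure with marginals $\kappa_i$. Let $G$ be the event that at most $m$ elements are chosen. Since $|V|\le2m$, Hoeffding's inequality gives $\mathbb P(G^c)\le e^{-\delta^2m}$.

There are $O(m^K)$ orthonormal product characters $\chi_T$ with $|T|\le K$, and each is bounded by $3^K$. Prescribing the $\beta_T$ and total mass $1$ amounts to prescribing the mean of each $\chi_T$. The required mean is $\mathbf 1_{T=\emptyset}+O(m^{-K-1})$.

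Seek a density $\mathbf 1_G(1+\sum_Tb_T\chi_T)$. The matrix $\mathbb E[\mathbf 1_G\chi_T\chi_{T'}]$ differs from the identity by $O(e^{-\delta^2m})$ in each entry. The linear system therefore has a solution with $b_T=O(m^{-K-1})$. Then $\sum_Tb_T\chi_T=O(1/m)$, so the density is nonnegative. ∎

*Proof of Theorem 3.* Assume $\eta<1$. Put $k=\lceil e^{(2/\theta-\eta)m}\rceil$, and choose a prime $P\in[m^{K+1},2m^{K+1}]$.

*Separating the integers into cells.* Cut $\mathbb N$ into slots of length $k$. Group the slots into consecutive runs of $P^{K+1}-1$, and index each run by the nonzero points of $\mathbb F_P^{K+1}$. For each run, independently choose a uniform polynomial $\psi$ of degree at most $K$ with $\psi(0)=0$. A slot is *closed* if $\psi$ vanishes at its index, and *open* otherwise.

By the Chevalley–Warning theorem, every run contains a closed slot. The values of $\psi$ at any $K$ distinct nonzero points are independent and uniform. Indeed, a product of $K$ affine forms can vanish at $0$ and at all but a chosen one of these points. If $|T|\le K$ and $T$ meets $s(T)$ slots, it follows that $T$ lies in open slots with probability $(1-1/P)^{s(T)}$.

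A *cell* is a maximal interval in a dyadic range $(x/2,x]$ that avoids the closed slots. Its length is at most $2P^{K+1}k$.

*Weights in a cell.* Apply Proposition 4 with $\eta_1=\theta\eta/4$ in place of $\eta$. Let $L$ be least with $D^L\ge2P^{K+1}k$, so that $\ell=(2/\theta-\eta+o(1))m$. In this proof, rows are restricted to the first $JL$ columns. Put
$$N_0=(1+\eta_1)e^{-\gamma}\theta\ell+K,$$
and call a cell *crowded* if it has more than $N_0$ zero rows.

Let $C$ be a cell and let $T\subset C$ with $1\le|T|\le K$. Proposition 4, with one colour, and Lemma 5 give a neutral function $\Phi_{C,T}$ of the rows $C\setminus T$. It vanishes when more than $N_0-|T|$ of these rows are zero. Otherwise it is $1+O(e^{-c\sqrt\ell})$. If $T$ is sifted, then $\Phi_{C,T}=0$ exactly when $C$ is crowded.

*Choosing the set.* In a crowded cell choose nothing. In any other cell, the set $V$ of sifted integers satisfies
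$$\sum_{i\in V}\kappa_i\le\Bigl(\frac{e^\gamma}2+o(1)\Bigr)N_0\le\Bigl(1-\frac{\theta\eta}5\Bigr)m$$
for large $m$ and $x$. Use Lemma 7 to choose at most $m$ of these integers, with
$$\beta_T=(1-1/P)^{-s(T)}\,\Phi_{C,T}\prod_{i\in T}\kappa_i .$$
Make this choice using an independent uniform variable attached to the first integer of the cell. Then (T1) holds, with constants depending on $m$.

For $T\subset(x/2,x]$ with $1\le|T|\le K$, the factors $(1-1/P)^{-s(T\cap C)}$ cancel the probability that $T$ lies in open slots. Hence (T2) holds with
$$\Psi_T=\mathbb E_\psi\Bigl[\prod_{C\cap T\ne\emptyset}\Phi_{C,T\cap C}\ \Big|\ T\text{ lies in open slots}\Bigr].$$
This is a convex combination of products of neutral functions of disjoint rows outside $T$, so it is neutral. Lemma 6 applies.

Finally, delete the $k$ integers following each power of $2$. This changes each count in (P2) by $O_{m,K}(\log x)$, which is harmless. Any $m+1$ remaining elements meet two different cells, and so span more than $k$. ∎

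### 3 Use of large language models

This paper was written by a large language model. No proof depends on numerical computation.

## Supplementary Methods: the restricted-range inequality

### S1 Setting and choice of parameters

Put $\epsilon=\eta/10$ and $U_b=\frac12D^{b-L}$ for $0\le b\le L$. For $b<L$, *block* $b$ consists of the $J$ columns with $U_b\le t_j<U_{b+1}$. The *pattern* of a row in a block is the set $\alpha$ of columns in which it has a $1$. Patterns have a product law $\pi$ with $\pi(\emptyset)=1/D$.

For a nonempty set $d$ of columns in block $b$, define
$$t(d)=\sum_{j\in d}t_j,\qquad\nu_d=\min\{(1-2\epsilon)t(d),\ \epsilon U_{b+1}\},\qquad\Gamma=U_{b+1}\sum_{d\ne\emptyset}\frac{\pi(d)}{\nu_d}.$$
By scaling, $\Gamma$ does not depend on $b$ or $L$.

**Lemma 8 (The constant $e^{-\gamma}$).** *One can choose $D$ and $J$ so that $\Gamma\le(1+3\epsilon)e^{-\gamma}\log D$.*

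*Proof.* We have $\Gamma\le\Gamma_0/(1-2\epsilon)+1/\epsilon$, where
$$\Gamma_0=U_{b+1}\sum_{d\ne\emptyset}\frac{\pi(d)}{t(d)}=\frac1D\int_0^\infty\Bigl(\prod_{j=1}^J\bigl(1+(\lambda-1)e^{-v\lambda^{-j}}\bigr)-1\Bigr)dv .$$
Let $J\to\infty$. Dominated convergence and the substitution $v=Du$ give
$$\Gamma_0\longrightarrow\int_0^\infty\Bigl(\exp\Bigl(\int_u^{Du}\frac{e^{-z}}z\,dz\Bigr)-1\Bigr)du .$$
The integrand is at most $D$, and it is $O(e^{-u})$ for $u\ge1$. For $u\le1$ it is at most $e^{-\gamma}/u+O(1)$, because $\int_u^\infty e^{-z}dz/z=-\gamma-\log u+O(u)$. The limit is therefore at most $e^{-\gamma}\log D+O(1)$. Since $(1-2\epsilon)^{-1}<1+3\epsilon$, it suffices to take $D$ large and then $J$ large. ∎

Fix these $D$ and $J$. From now on, constants may depend on $\theta$ and $\eta$, and $\ell$ is large.

For a colour $g$, let $S_{b,g}$ be the set of rows of that colour that vanish in all blocks before $b$. Put
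$$N_{b,g}=|S_{b,g}|,\qquad y_{b,g}=U_bN_{b,g}.$$
Thus $y_{0,g}\le\ell^{3/4}$ and $N(\xi)=2\sum_gy_{L,g}$.

Let $\mathbf n_{b,g}(\alpha)$ count the rows of $S_{b,g}$ with pattern $\alpha$ in block $b$. The collection of all these counts is the *profile* of $\xi$. There are $O(\ell^{1.1})$ pairs $(b,g)$ and $\exp(O(\ell^{2.1}))$ profiles.

When one pair $(b,g)$ is fixed, we drop the subscripts and write $\Delta=\mathbf n-N\pi$. We use the norm $\|\Delta\|^2=\sum_\alpha\Delta(\alpha)^2/\pi(\alpha)$. An orthonormal basis is given by the vectors $\pi\chi_d$, where
$$\chi_d(\alpha)=\prod_{j\in d}\frac{\rho-\mathbf 1_{j\in\alpha}}{\sqrt{\rho(1-\rho)}} .$$
Write $\Delta=\sum_{d\ne\emptyset}\Delta_d\,\pi\chi_d$. The *energy* of the pair is
$$\mathcal E_{b,g}=\frac1{2N}\sum_d\nu_d\Delta_d^2 ,$$
with $\mathcal E_{b,g}=0$ if $N=0$.

We have $y_{b+1,g}-y_{b,g}=U_{b+1}\Delta(\emptyset)$ and $\pi(\emptyset)\chi_d(\emptyset)^2=\pi(d)$. The Cauchy–Schwarz inequality therefore gives $(y_{b+1,g}-y_{b,g})^2\le2\Gamma y_{b,g}\mathcal E_{b,g}$. By concavity of the square root,
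$$\sqrt{y_{b+1,g}}-\sqrt{y_{b,g}}\le\sqrt{\Gamma\mathcal E_{b,g}/2}.\tag{3}$$

### S2 A crude bound for each block

Call a profile *regular* if $\|\Delta\|^2\le\sqrt\ell\,N/U_b$ for every pair $(b,g)$.

**Lemma 9.** *If $f$ has level at most $1$, arrays with irregular profile contribute at most $e^{-c\sqrt\ell}\,\mathbb E|f|$ to $\mathbb E|f|$.*

*Proof.* Fix $(b,g)$ and condition on the earlier blocks. Then $f$ has degree at most $1/U_b$ in the remaining entries. Hypercontractivity for a fixed Bernoulli law [16, Ch. 10] gives $\|f\|_4\le C^{1/U_b}\|f\|_2$. By Hölder's inequality, $\|f\|_2\le C^{2/U_b}\|f\|_1$.

By Hoeffding's inequality, the regularity condition fails at $(b,g)$ with probability $O(\exp(-c'\sqrt\ell/U_b))$. Apply Cauchy–Schwarz, average over the earlier blocks, and sum over $(b,g)$. ∎

In a regular profile, every pair satisfies
$$\mathcal E_{b,g}=O(\sqrt\ell).\tag{4}$$
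Call a pair *active* if $y_{b,g}>\ell^{3/4}$ and $U_{b+1}\le\ell^{-4}$. An active pair in a regular profile has $N\ge\ell^4$ and
$$\sigma:=\frac{\|\Delta\|+1}N\le2\ell^{-1/8}.\tag{5}$$
Let $\mathcal E$ be the total energy of the active pairs. We will show that $|f|$ has negligible mass on regular profiles with $\mathcal E>(1+\epsilon)\theta$.

### S3 Oscillating trades

Fix a regular profile, an array $\xi$ with that profile, and an active pair. For a set $e$ of columns in the block, define
$$m_e(\mathbf n)=\sum_{\alpha\supset e}\mathbf n(\alpha),\qquad v_e=\sum_{\alpha\subset e}(-1)^{|e\setminus\alpha|}\delta_\alpha .$$
Then $m_{e'}(v_e)=\mathbf 1_{e'=e}$. Also $m_e(\pi\chi_d)=0$ unless $d\subset e$. Hence
$$-\Delta_d\,\pi\chi_d=\sum_{e\supset d}a_{d,e}v_e,\qquad|a_{d,e}|\le\|\Delta\| .$$

For each $(d,e)$ with $a_{d,e}\ne0$, form $\lceil2|a_{d,e}|\rceil$ *groups* of rows from $S_{b,g}$. Each such group contains one row of each pattern at which $\operatorname{sgn}(a_{d,e})v_e$ equals $-1$. Choose all the groups for this pair uniformly at random, subject to being disjoint. By (5), enough rows of every pattern are available.

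To *switch* a group is to overwrite its patterns in block $b$, using a fixed bijection, with the patterns at which $\operatorname{sgn}(a_{d,e})v_e$ equals $+1$. This changes $m_e$ by $\pm1$ and changes no other $m_{e'}$. For real $s$, switch each group independently with probability
$$\frac{|a_{d,e}|}{\lceil2|a_{d,e}|\rceil}(1-\cos\nu_ds).$$
Let $Z$ be the resulting change of $\mathbf n$. Its mean $\bar Z$ satisfies
$$\Delta+\bar Z=\sum_d\cos(\nu_ds)\,\Delta_d\,\pi\chi_d .\tag{6}$$

Do this independently for all active pairs, always using the sets $S_{b,g}$ of the original array. Let $Q_s(\xi,\xi')$ be the probability of obtaining $\xi'$, and put
$$F_\xi(s)=\sum_{\xi'}Q_s(\xi,\xi')f(\xi').$$
Then $F_\xi(0)=f(\xi)$.

**Lemma 10 (Frequency bound).** *If $f$ is colour-invariant of level at most $\theta$, then $F_\xi$ is a finite linear combination of functions $e^{i\nu s}$ with $|\nu|\le\theta$.*

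*Proof.* We first record a fact about symmetric functions. Give the columns of a block any positive weights. A multilinear function symmetric in a set of rows is a polynomial in the statistics $m_e$ of those rows. If $m_e$ is given the total weight of $e$, the weighted degree of this polynomial can be taken to be at most the weighted level of the function.

To see this, note that a sum over distinct rows equals a product of statistics $m_e$, minus terms in which rows coincide. A coincidence replaces sets $e$ by their union, which does not increase the weight. The same argument applies to several colours at once.

Let $f_b(s;\zeta)$ be the average of $f$ over the modified blocks before $b$, regarded as a function of the entries $\zeta$ in blocks $b,\dots,L-1$. Give each of these columns the reduced weight
$$t_j-\epsilon(U_1+\dots+U_b)\ge(1-2\epsilon)t_j ,$$
and write $\operatorname{lev}_b$ for the corresponding level. We prove two statements by induction on $b$.

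1. The function $f_b$ is invariant under permutations of each $S_{b,g}$.
2. It is a linear combination of terms $e^{i\nu s}\zeta^I$ with $|\nu|+\operatorname{lev}_b(I)\le\theta$.

Both hold for $b=0$, and statement 2 for $b=L$ is the lemma.

The rows of $S_{b+1,g}$ all have the empty pattern in block $b$ of $\xi$. The law of the modified block is therefore invariant under their permutations. This carries statement 1 from $b$ to $b+1$.

For statement 2, write
$$f_b=\sum_{\nu,I}e^{i\nu s}h_{\nu,I}\,\zeta^I,$$
where $I$ involves only blocks after $b$ and $h_{\nu,I}$ depends only on block $b$. The reduced level of $h_{\nu,I}$ is at most $\theta-|\nu|-\operatorname{lev}_b(I)$. By uniqueness of the expansion, $h_{\nu,I}$ is symmetric in the rows of $S_{b,g}$ that do not occur in $I$.

Fix the choice of groups in block $b$. At most $|I|$ groups contain a row occurring in $I$. Condition on which of these switch. The probability of each outcome has frequencies of absolute value at most
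$$\epsilon U_{b+1}|I|=\operatorname{lev}_b(I)-\operatorname{lev}_{b+1}(I).$$

Now express $h_{\nu,I}$ as a polynomial in the statistics $m_e$ of the rows of each $S_{b,g}$ not occurring in $I$. Each statistic is affine in the remaining switch indicators. Every indicator appearing in $m_e$ has a mean with frequencies $0,\pm\nu_d$ for some $d\subset e$, and $\nu_d$ is at most the reduced weight of $e$.

On expanding and using independence, the conditional mean of $h_{\nu,I}$ has frequencies of absolute value at most $\theta-|\nu|-\operatorname{lev}_b(I)$. Adding the three contributions gives at most $\theta-\operatorname{lev}_{b+1}(I)$, as required. ∎

### S4 The gain in probability

Let $\Omega$ be the set of arrays with the fixed regular profile. For an active pair, put $\phi(s)=\sum_d(1-\cos\nu_ds)$.

**Lemma 11 (Density bound).** *For every $\xi'$ and every real $s$,*
$$\sum_{\xi\in\Omega}\mathbb P(\xi)Q_s(\xi,\xi')\le e^{-G(s)}\,\mathbb P(\xi'),$$
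*where*
$$G(s)=\sum_{\text{active pairs}}\Bigl(\frac1{2N}\sum_d\Delta_d^2\sin^2\nu_ds-C\ell^{-1/8}\frac{\|\Delta\|^2}N\phi(s)-C\ell\Bigr).$$

*Proof.* Consider one active pair, with its row set fixed. Let $W(\mathbf n)$ be the multinomial probability of the counts $\mathbf n$. Restrict the product law of these $N$ patterns to the counts $\mathbf n$, and apply the switches.

The resulting measure is invariant under row permutations. Its density with respect to the product law, at a configuration with counts $\mathbf n'$, is therefore
$$\frac{W(\mathbf n)\,\mathbb P(Z=\mathbf n'-\mathbf n)}{W(\mathbf n')}\le\mathbb E\frac{W(\mathbf n)}{W(\mathbf n+Z)}.\tag{7}$$
The right side depends only on $s$ and the profile.

Now sum over $\xi\in\Omega$ one block at a time, beginning with the last. At each step the earlier blocks fix the sets $S_{b,g}$, and the entries outside active pairs must agree with $\xi'$. The total density is thus at most the product of the bounds (7).

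It remains to estimate (7). Stirling's formula gives $\log W(N\pi+\Delta)=-\Lambda(\Delta)+O(\ell)$, where
$$\Lambda(\Delta)=\sum_\alpha\bigl(N\pi(\alpha)+\Delta(\alpha)\bigr)\log\Bigl(1+\frac{\Delta(\alpha)}{N\pi(\alpha)}\Bigr).$$
The vectors $\Delta$, $\Delta+\bar Z$ and $\Delta+Z$ lie in a ball of radius $O(\sigma N)$ about $0$ in the space of vectors with sum zero. On this ball, $\Lambda$ has gradient $O(\sigma)$ and $\Lambda-\|\cdot\|^2/(2N)$ has gradient $O(\sigma^2)$. Using (6) and $\|\bar Z\|\le\|\Delta\|\phi(s)$, we obtain
$$\Lambda(\Delta+Z)-\Lambda(\Delta)\le-\frac1{2N}\sum_d\Delta_d^2\sin^2\nu_ds+C\sigma^2\|\Delta\|\phi(s)+C\sigma\|Z-\bar Z\| .$$

A Bernoulli variable $B$ of mean $\beta$ satisfies $\mathbb Ee^{u(B-\beta)}\le e^{\beta u^2}$ for $|u|\le1$. The switching probabilities sum to $O(\|\Delta\|\phi(s))$. Bounding the norm by a constant times the largest absolute coordinate gives
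$$\mathbb Ee^{C\sigma\|Z-\bar Z\|}\le C'\exp\bigl(C'\sigma^2\|\Delta\|\phi(s)\bigr).$$
Finally, $\sigma^2\|\Delta\|\le\sigma\|\Delta\|^2/N+1$. The lemma follows from (5). ∎

### S5 An inequality for functions of bounded frequency

The next lemma is a form of the classical Poisson estimate for entire functions of exponential type.

**Lemma 12.** *For every $R>0$ there is a probability measure $\varpi$ on $\mathbb R$ with*
$$\int(1-\cos\nu s)\,d\varpi(s)=\tanh(R\nu)\qquad(\nu\ge0)\tag{8}$$
*and the following property. If $F$ is a finite exponential sum with frequencies in $[-\theta,\theta]$, and $G$ is real, bounded and continuous, then*
$$|F(0)|\le\exp\Bigl(\theta R-\int G\,d\varpi\Bigr)\int|F|e^G\,d\varpi .$$

*Proof.* The function $\log|F|$ is subharmonic and bounded above in the strip $|\operatorname{Im}z|\le R$. So $\log|F(0)|$ is at most its boundary average against harmonic measure. Under that measure, $\operatorname{Re}z$ has characteristic function $1/\cosh(R\nu)$. This follows by testing the bounded harmonic function $\cos(\nu\operatorname{Re}z)\cosh(\nu\operatorname{Im}z)$.

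The functions $e^{\pm i\theta z}F(z)$ are bounded in the upper and lower half-planes respectively. Hence $\log|F(s\pm iR)|$ is at most $\theta R$ plus the Poisson integral of $\log|F|$. The Poisson kernel has characteristic function $e^{-R|\nu|}$.

Let $\varpi$ be the convolution of these two laws. Its characteristic function is $e^{-R|\nu|}/\cosh(R\nu)=1-\tanh(R|\nu|)$, which proves (8). We have shown that
$$\log|F(0)|\le\theta R+\int\log|F|\,d\varpi .$$
Add and subtract $G$ in the integral, and apply Jensen's inequality. ∎

### S6 Proof of Proposition 4

Take $R=\ell^3$ and fix a regular profile. For an active pair, $R\nu_d\le1/\ell$ and all the $\nu_d$ are comparable. By (8),
$$\int\sin^2\nu_ds\,d\varpi=\tfrac12\tanh(2R\nu_d)=(1+O(\ell^{-2}))R\nu_d,\qquad\int\phi\,d\varpi\ll R\min_d\nu_d .$$
The function $G$ of Lemma 11 therefore satisfies
$$\int G\,d\varpi\ge\bigl(1-O(\ell^{-1/8})\bigr)R\mathcal E-O(\ell^{2.1}).$$

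By Lemma 10, we may apply Lemma 12 to each $F_\xi$. Lemma 11 gives
$$\sum_{\xi\in\Omega}\mathbb P(\xi)|F_\xi(s)|\le e^{-G(s)}\,\mathbb E|f|.$$
Summing over $\xi\in\Omega$, we conclude that$$\mathbb E[|f|\mathbf 1_\Omega]\le\exp\Bigl(\theta R-\int G\,d\varpi\Bigr)\mathbb E|f| .$$
If $\mathcal E>(1+\epsilon)\theta$, the exponential factor is at most $\exp(-\epsilon\theta\ell^3/2)$. There are only $\exp(O(\ell^{2.1}))$ profiles. Together with Lemma 9, this shows that all but a proportion $e^{-c\sqrt\ell}$ of $\mathbb E|f|$ comes from regular profiles with $\mathcal E\le(1+\epsilon)\theta$, after decreasing $c$ if necessary.

Consider such a profile and fix a colour $g$. Let $b_0\le L$ be the last index with $y_{b_0,g}\le\ell^{3/4}$. Among the pairs $(b,g)$ with $b_0\le b<L$, only the first and the last $O(\log\ell)$ can be inactive. Sum (3) over this range, using (4) for the inactive pairs and Cauchy–Schwarz for the active ones. This gives
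$$\sqrt{y_{L,g}}\le\ell^{3/8}+O(\ell^{1/4}\log\ell)+\Bigl(\frac{L\Gamma}2\sum_{b:\,(b,g)\text{ active}}\mathcal E_{b,g}\Bigr)^{1/2}.$$
There are at most $\ell^{1/10}$ colours, so Minkowski's inequality yields
$$\Bigl(\sum_gy_{L,g}\Bigr)^{1/2}\le O(\ell^{17/40})+\Bigl(\frac{L\Gamma\mathcal E}2\Bigr)^{1/2}.$$
By Lemma 8 and $\ell=L\log D$,
$$N(\xi)=2\sum_gy_{L,g}\le\bigl((1+3\epsilon)(1+\epsilon)+o(1)\bigr)e^{-\gamma}\theta\ell\le(1+\eta)e^{-\gamma}\theta\ell$$
for large $\ell$. This proves Proposition 4. ∎
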